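# Metastability and Extinction Scales in a Finite System of Interacting Stochastic Chains with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Brochini–Abadi system of $N$ competing spiking components, started from one spike, with its geometric leakage replaced by any nonincreasing summable leak function $g$. The firing function is monotone and Lipschitz, and vanishes at the origin with positive slope. When it saturates and the system is supercritical, we prove that the number of spikes of an activity that takes hold is asymptotically exponential, and we determine its scale for every $g$. If $g(k)\sim\kappa k^{-1-a}$, the extinction time has the same law and scale. This scale is an integer power of $N$ for $a>1$, a power whose exponent need not be an integer for $a=1$, and a stretched exponential for $a<1$. For certain logarithmic tails the extinction time is not exponential, and its logarithm has a Fréchet limit. For $a<1$ we also treat firing functions that do not saturate. There we obtain the exponential law and the exact constant in the exponent, in the whole phase where the infinite system survives.

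## 1. Introduction

A finite particle system with an absorbing state dies out, but in a supercritical phase it may first stay active for a long and unpredictable time. For the contact process this time is asymptotically exponentially distributed [5], and its growth with the size of the graph has been studied extensively [13]. Related results are known for Markovian networks of spiking neurons [2, 10]. In the mean-field network of Löcherbach and Monmarché [10], for example, strong coupling sustains the activity for a time exponential in the number of neurons.

The neuronal chains of Galves and Löcherbach [7] are in general not Markovian. A neuron adds up the spikes received since its own last spike, giving weight $g(k)$ to one received $k$ steps earlier. Brochini and Abadi [4] considered a version in which $N$ components compete, so that at most one fires at each step. They took $g(k)=w\mu^{k-1}$ and the firing function $\phi(u)=\min(u,1)$. They argued heuristically, and checked numerically, that the supercritical extinction time has order $N^m$, where $m$ is the number of missed spikes needed to bring the potential below one. We ask which scales such a system can have for a general leak function, and what selects among them.

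Suppose that $g$ is nonincreasing with $1<\sum g(k)<\infty$, and that $\phi$ is monotone, Lipschitz, saturates at $1$, and has $\phi(0)=0$ and $\phi'(0)=\beta>0$. Let $s$ be the probability that one spike starts an endless activity when $N=\infty$. Our first result, Theorem 5.1, says that with probability tending to $s$ the total number of spikes is exponentially distributed on a scale $T_N$, where
$$\log T_N=m\log N+(\beta s+o(1))M_N+O(1),\qquad M_N=\sum_{j\ge1}\Big(1-\frac1N\Big)^j\sum_{k\ge j}g(k).$$
Under a tail condition the same holds for the extinction time. The condition covers $g(k)\sim\kappa k^{-1-a}$, for which there are three cases.

| Tail | Extinction scale |
|---|---|
| $a>1$ | $T_N\asymp N^m$ |
| $a=1$ | $T_N=N^{m+\beta s\kappa+o(1)}$ |
| $0<a<1$ | $\log T_N\sim\beta s\kappa a^{-1}\Gamma(1-a)N^{1-a}$ |

The order $N^m$ predicted in [4] is thus the order of $T_N$ exactly when $\sum kg(k)<\infty$. In general $\log T_N$ can have the order of any concave function between $\log N$ and $o(N)$. The tail condition cannot simply be dropped: for very slow leakage, long silences dominate the extinction time.

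Our second result, Theorem 6.1, concerns firing functions that do not saturate, such as the rational function of [6]. With geometric leakage the mean number of spikes is then bounded in $N$. For $0<a<1$ there is instead a sharp dichotomy. If $s=0$, the extinction time is tight. If $s>0$, the surviving infinite system fires at a positive rate $\theta$, the exponential law holds, and the last line of the table acquires a factor $\theta^a$.

The mechanism is the same in both results. An active component remembers about $N$ spikes. When firing stops, this stored input keeps producing isolated spikes, and each of them restarts the activity with probability close to $s$. The main work is to show that no other route to extinction, such as one that uses resets to erase the memory, is cheaper.

We reach the exponential law through loss of memory, as in [5]. Exponents involving a percolation probability are familiar from one-dimensional inverse-square models [1, 8]; see [11] for the oriented case. The finite-size criterion in Section 6 is in the spirit of [3, 12], and its covering argument resembles that of [9].

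Section 2 defines the model. Sections 3 and 4 control the stored input and the regimes of the spike train. Sections 5 and 6 prove the two theorems.

## 2. The Model

Let $g(1)\ge g(2)\ge\dots\ge0$. Put $G(k)=\sum_{j>k}g(j)$ and assume $0<\gamma:=G(0)<\infty$. The firing function $\phi:[0,\infty)\to[0,1]$ is nondecreasing and Lipschitz, with $\phi(0)=0$ and derivative $\beta=\phi'(0)>0$.

Write $Y_n=1$ if some component fires at step $n$ (a *spike*) and $Y_n=0$ otherwise (a *failure*). Let $L_n(i)$ be the last time up to $n$ at which component $i$ fired, or $-\infty$ if there is none. Its potential is
$$U_n(i)=\sum_{L_n(i)<t\le n}g(n+1-t)\,Y_t .$$
Take independent variables $I_n$, uniform on $\{1,\dots,N\}$, and $\xi_n$, uniform on $(0,1)$. At step $n$, component $I_n$ fires if $\xi_n\le\phi(U_{n-1}(I_n))$, and no other component fires. The model of [4] is the case $g(k)=w\mu^{k-1}$, $\phi(u)=\min(u,1)$.

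A *state* is a history with finitely many spikes. The law $\mathbb P$ refers to the system started from a single spike at time $0$. We denote its spike times by $0=t_1<t_2<\cdots$, their number by $\Sigma$, and the last one by $\tau$. Set
$$m=\min\{k\ge0:\phi(G(k))<1\},\qquad \rho=1-\frac1N,\qquad M_N=\sum_{j\ge1}\rho^jG(j-1).$$
Exchanging the sums gives
$$M_N\le\sum_k\min(k,N)\,g(k)\le4M_N. \tag{2.1}$$
Hence $M_N=o(N)$, and $M_N$ is bounded if and only if $\sum G(k)<\infty$. We consider two settings.

- **(Sat)** $\phi(u)=1$ if and only if $u\ge1$, and $\gamma>1$.
- **(Non)** $\phi(\gamma)<1$, and $g(k)\sim\kappa k^{-1-a}$ with $\kappa>0$ and $0<a<1$.

Throughout, $N$ is large. Constants $c,C>0$ may depend on $g$, $\phi$ and fixed auxiliary parameters, but not on $N$ or on the state. "With high probability" (whp) means with probability tending to one as $N\to\infty$.

The *infinite chain* has no resets. It is defined by $Y_0^\infty=1$ and
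$$Y_n^\infty=\mathbf 1\Big\{\xi_n\le\phi\Big(\sum_{0\le t<n}g(n-t)Y_t^\infty\Big)\Big\}.$$
It *survives* if it has infinitely many spikes, and $s$ is the probability of survival. By monotonicity, after each of its spikes it dominates a fresh copy of itself. The next lemma compares it with the finite system.

**Lemma 2.1.** *Suppose the finite system has a spike at time $0$, with any earlier history.*

(a) *Outside an event of probability at most $\ell^2/N$, we have $Y_n\ge Y_n^\infty$ for $0\le n\le\ell$.*

(b) *If the earlier spikes contribute at most $\eta$ to each potential, then outside an event of probability at most $C\ell\eta$, we have $Y_n\le Y_n^\infty$ for $0\le n\le\ell$. In particular $Y\le Y^\infty$ under $\mathbb P$.*

*Proof.* Let $I_0$ be the component firing at time $0$. If $I_0,\dots,I_\ell$ are distinct, each $I_n$ has received all spikes in $[0,n)$, and (a) follows by induction. As long as the inequality in (b) holds, every potential exceeds that of the infinite chain by at most $\eta$. Each step therefore breaks the inequality with probability at most $C\eta$. ∎

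By a diagonal argument we can fix $k_N\to\infty$, with $k_N\le\sqrt N$, such that $\mathbb P(\Sigma\ge k_N)\to s$.

## 3. Evolution of the stored potential

Let $A_n(1)<A_n(2)<\cdots$ be the ages at time $n$ of the spikes so far, a spike at time $n$ having age $0$. If there are fewer than $j$ spikes, put $A_n(j)=\infty$, with $g(\infty)=G(\infty)=0$. Then $A_n(j)\ge j-1$, and
$$\text{a failure increases every }A_n(j)\text{ by one, while a spike increases none of them.} \tag{3.1}$$

A component *remembers* a spike if it has not fired at that time or since. Let $r_n(i)$ be the number of spikes remembered by $i$, so that $U_n(i)=\sum_{j\le r_n(i)}g(A_n(j)+1)$. Let $\pi_n(j)$ be the proportion of components with $r_n(i)\ge j$. If $A_n(j)<\infty$, then $\pi_n(j)\ge1-j/N$. The mean memory, the mean potential and the *charge* are
$$\bar r_n=\sum_j\pi_n(j),\qquad u_n=\sum_j\pi_n(j)\,g(A_n(j)+1),\qquad \Lambda_n=\sum_j\pi_n(j)\,G(A_n(j)).$$
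A failure lowers the charge by $u_n$. Thus $\Lambda_n=u_n+u_{n+1}+\cdots$ along the trajectory with no further spike.

Let $p_n=N^{-1}\sum_i\phi(U_n(i))$ be the probability of a spike at step $n+1$. Potentials are at most $\gamma$, so $cu_n\le p_n\le Cu_n$. In particular, for $k\le N$,
$$p_n\ge ck\,g(t)\quad\text{if the last $t$ steps contain at least $k$ spikes.} \tag{3.2}$$
The same bound holds for the infinite chain.

We expect $\pi_n(j)$ to be close to $\rho^j$. For $0<\delta\le1/2$ and an integer $K\ge1$, put
$$v(j)=(1-\delta)\rho^j\,\mathbf 1\{j\le KN\},\qquad M'=\sum_jv(j)G(j-1).$$
Then $(1-\delta)(1-e^{-K})M_N\le M'\le M_N$, and $v(j)\ge1/8$ for $j\le N$. Let $\zeta$ be the first time $n$ at which $\pi_n(j)<v(j)$ for some $j$ with $A_n(j)<\infty$. The next lemma shows that the system dies before its resets can behave atypically.

**Lemma 3.1.**

(a) *$\mathbb E\Sigma\le N^me^{CM_N}$, and $\mathbb E\sum_{k\le\Sigma}\Lambda_{t_k}\le M_N\,\mathbb E\Sigma$.*

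(b) *Whp, $\bar r_n\le(1+\delta)N$ for all $n$.*

(c) *If $s>0$, then $\zeta=\infty$ whp.*

(d) *If $NG(\ell_N)\to0$, then whp any two successive spikes are at most $\ell_N$ steps apart.*

*Proof.* (a) The firing probability of $i$ is nondecreasing in $r_n(i)$. So if a proportion $x$ of the components remember a given spike, the next spike comes from one of them with conditional probability at least $x$. When the given spike becomes the $j$-th most recent, this proportion therefore has mean at most $\rho^j$, counting zero if that never happens. The total contribution of the spike to $\sum_k\Lambda_{t_k}$ has conditional mean at most $M_N$. With $Z=\mathbb E\min(\Sigma,k_*)$ we get
$$\mathbb E\sum_{k\le\min(\Sigma,k_*)}\Lambda_{t_k}\le M_NZ .$$

The last component to fire has potential zero, and after $m$ failures all potentials are at most $G(m)$. Hence a spike at time $n$ is the last one with conditional probability at least $N^{-m}e^{-C\Lambda_n}$. These events are disjoint, so Jensen's inequality gives $1\ge N^{-m}Ze^{-CM_N}$. Let $k_*\to\infty$.

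Since $\mathbb E\Sigma=e^{o(N)}$, in (b) and (c) it suffices to bound the probability of a violation at the $k$-th spike by $Ce^{-cN}$, uniformly in $k$.

(b) Sort the components by increasing $r_n(i)$. Given the past and the time of a spike, the rank of the firing component stochastically dominates a uniform rank. A spike deletes that entry of the sorted vector, adds one to the others and inserts a zero. The result is nondecreasing in the vector and nonincreasing in the rank. By quantile coupling, $\bar r_{t_k}$ is dominated by its value for independent uniform firing labels.

Reading those labels backwards, this value is at most $\sum_{l=1}^{N-1}(1-l/N)\Gamma_l$, with independent geometric variables $\Gamma_l$ of mean $(1-l/N)^{-1}$. The summands have mean one and a uniformly bounded exponential moment, so Chernoff's bound applies.

(c) Fix $\varepsilon>0$ and an integer $\ell\ge4K/(s\varepsilon)$. By Lemma 2.1 there is $L$ such that any spike is followed by $\ell$ more within $L$ steps with conditional probability at least $s/2$. Call a spike *ordinary* if it comes within $L$ steps of the previous one.

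Each non-ordinary spike is followed by $\ell$ ordinary ones with conditional probability at least $s/2$. Among $KN$ consecutive spikes this can happen at most $KN/\ell+1$ times. By Hoeffding's inequality, more than $\varepsilon N$ of these spikes are non-ordinary with probability at most $Ce^{-cN}$.

Just before an ordinary spike, $p_n\ge c\min\{g(k):k\le L,\ g(k)>0\}$. At all times,
$$\max_i\phi(U_n(i))-p_n\le C\sum_j\min(1,j/N)g(j)=o(1).$$
So an ordinary spike comes from a given set of $xN$ components with conditional probability at most $x+o(1)$.

Let $x_j$ be the proportion remembering a given spike when it is the $j$-th most recent. Then $x_1=\rho$ and
$$x_{j+1}\ge\rho x_j-N^{-1}\big(D_j+\chi_j+o(1)\big),$$
where the $D_j$ are martingale differences bounded by one and $\chi_j$ indicates a non-ordinary spike. Iterate and apply Azuma's inequality. Outside probability $Ce^{-cN}$, we get $x_j\ge\rho^j-3\varepsilon$ for all $j\le KN$ for which $x_j$ is defined. Take $3\varepsilon=\delta4^{-K}$.

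(d) Consider the first time after $0$ at which $\ell_N$ consecutive failures have occurred. By (b), whp the charge is then at most $2NG(\ell_N)$. The probability of any further spike is at most $C$ times the charge. ∎

## 4. The three regimes

We describe in turn uninterrupted firing, the final silence, and the periods in which isolated spikes try to restart the activity.

### 4.1. Firing blocks

Assume (Sat) in this subsection. Let $m_0=\min\{k:G(k)\le1\}\ge1$. Then $m=m_0$, except in the *borderline case* $G(m_0)=1$, where $m=m_0+1$. Fix $R\ge m$ with $g(m_0)+\dots+g(R)\ge1$.

In the infinite chain a run of $R$ spikes never ends, and every spike starts such a run with probability bounded below. Hence $s>0$, and survival is almost surely the same as the occurrence of such a run.

In the finite system, call a time *regular* if the last $R$ steps were spikes. A *cycle* is the piece of trajectory from a regular time to the next one, and is infinite if there is none. Let $S$ and $F$ be its numbers of spikes and failures. A cycle is either a single spike or begins with a failure. In the second case we call it an *excursion*.

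**Lemma 4.1.**

(a) *From any regular state, $F\ge1$ has probability at most $R/N$, and $F\ge m_0$ has probability at most $CN^{-m_0}$.*

(b) *From any state, the number of spikes up to the next regular time (all future spikes, if there is none) is at least $k$ with probability at most $Ce^{-ck}$.*

*Proof.* Suppose at most $m_0-1$ of the last $R$ steps were failures. Every component that did not fire in those steps has potential at least one, so the next step fails with probability at most $R/N$. Successive failures of a cycle are at most $R$ steps apart, and (a) follows. For (b), by (3.2) each spike starts a run of $R$ spikes with probability bounded below. ∎

The next lemma says that the remote past has almost no effect on the entire future spike train.

**Lemma 4.2.** *Let $x,y$ be regular states with $\bar r\le2N$. The total variation distance between the laws of $(Y_n)_{n\ge1}$ from $x$ and from $y$ tends to zero, uniformly in $x$ and $y$.*

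*Proof.* Drive both copies with the same $(I_n,\xi_n)$. Whp both fire at the first $R$ steps. Until the first disagreement, a component that has fired after time $0$ has the same potential in both. For any other component $i$, the potentials at time $n$ differ by at most
$$\min\{G(n),\,(r^x(i)+r^y(i))\,g(n+1)\},$$
and both are at least one if $n\ge R$ is regular.

So for $n\ge R$, a first disagreement at step $n+1$ requires $n$ to be non-regular. Its conditional probability is at most
$$C\min\{G(n),\,z_ng(n+1)\},\qquad z_n=\frac1N\sum_{i\text{ not firing in }(0,n]}\big(r^x(i)+r^y(i)\big). \tag{4.1}$$
Number the cycles of the first copy by $j=1,2,\dots$. For each cycle, given its past, Lemma 4.1 yields
$$E\sum_{n\text{ non-regular in the cycle}}p_n=E[S;F\ge1]\le C/N. \tag{4.2}$$
Fix an integer $Q\ge1$.

*Cycles $j>QN$.* At least $N$ spikes have occurred in $(0,n]$, so $p_n\ge cNg(n+1)$, and (4.1) is at most $Cz_np_n/N$. After each regular time $n\ge R$, every component counted in $z_n$ fires with probability $1/N$. The nonincreasing process $z$ thus has mean at most $CN\rho^j$ at the start of cycle $j$, counting zero if that cycle does not exist. By (4.2), these cycles contribute at most $CN^{-1}\sum_{j>QN}\rho^j\le Ce^{-Q}$.

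*Cycles $j\le QN$.* If $\sum G(k)<\infty$, they contribute at most $CN^{-1}\sum_{j\le QN}\sum_{n\ge j}G(n)=o(1)$.

Suppose $\sum G(k)=\infty$. Put $J=\lfloor\sqrt N\rfloor$ and fix $\ell$. Outside probability $O(QJ/N)$, every excursion among these cycles is immediately preceded by $J$ single-spike cycles. The first $\ell$ steps of such excursions contribute at most $CQ\ell G(J)=o(1)$. After $k$ steps of such an excursion, (3.1) gives $p_n\ge c(G(k)-G(J))$. By (4.2) and Markov's inequality, the probability that one of them lasts more than $\ell$ steps is at most
$$\frac{CQ}{G(1)+\dots+G(\ell)}+o(1).$$
Let $\ell\to\infty$ and then $Q\to\infty$. ∎

### 4.2. Non-firing blocks

The system need not be completely silent while its charge drains. It is enough that every short burst dies out, and this gives the following lower bound.

**Lemma 4.3.** *Assume (Sat) or (Non), and let $\lambda>\beta s$. There is an integer $R'$, equal to $R$ under (Sat), with the following property. From any state with charge $\Lambda$ whose last step is a spike, the probability that no later step completes a run of $R'$ spikes is at least $cN^{-m}e^{-\lambda\Lambda}$.*

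*Proof.* Fix a small $\varepsilon>0$. Choose $\ell$ such that, with probability at least $1-s-\varepsilon$, the infinite chain has no spike at times $n\ge\ell$. Under (Non) put $R'=\ell+1$. In both settings that event excludes a run of $R'$ spikes. For $L\ge\ell$ let
$$\eta=L^{-2}+\ell\sum_{r\ge1}g(rL).$$
Then $L\eta\le L^{-1}+\ell(Lg(L)+G(L))\to0$ as $L\to\infty$. Take $L$ large, and then $k_0>m$ with $G(k_0)\le L^{-2}$. The first $k_0$ steps all fail with probability at least $cN^{-m}$.

Cut the rest of the trajectory into rounds. A round is either one failure, or a spike followed by $\ell+L$ further steps. We *reject* a round of the second kind unless all its spikes lie in its first $\ell$ steps and include no run of length $R'$.

If no round has been rejected, then at the start of a round the earlier spikes contribute at most $\eta$ to each potential. The mean potential and firing probability then satisfy $u\le\eta$ and $p\le(\beta+\varepsilon)u$. By Lemma 2.1, a round that starts with a spike is rejected with probability at most $s+2\varepsilon$. If it is not rejected, it changes the charge by at most $-u+\ell G(L)\le-u+\varepsilon$.

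Let $W=e^{-\lambda\Lambda}\mathbf 1\{\text{no rejection so far}\}$, evaluated between rounds. One round multiplies its conditional mean by at least
$$e^{\lambda u}\big(1-(\beta+\varepsilon)(s+2\varepsilon+\lambda\varepsilon)u\big),$$
which is at least one when $\varepsilon$ and $\eta$ are small. So $W$ is a submartingale bounded by one. The probability that no round is ever rejected is at least its initial value. ∎

### 4.3. The mixed regime: a supermartingale

The opposite bound must hold whatever the system does between silences. We state it in a form that applies to both settings.

**Lemma 4.4.** *Let $0<\lambda<\beta s$. There is $\varepsilon>0$ for which the following holds. Let $A(1)<A(2)<\cdots$ be nonnegative integers, possibly infinite from some index on, known at a stopping time $\sigma$. Put*
$$B(k)=\sum_jv(j)\big[G(A(j))-G(A(j)+k)\big].$$
*Let $\ell\ge1$ and $k_0$ satisfy $\ell G(k_0)\le\varepsilon$. Suppose the trajectory after $\sigma$ is cut at stopping times into finite rounds, with a nondecreasing counter $k$ starting at $k_0$, such that:*

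1. *at the start $n$ of each round, $A_n(j)\le A(j)+k$ for all $j\le KN$;*
2. *a round starting with a failure consists of that step and raises $k$ by one;*
3. *a round starting with a spike raises $k$ by at most $\ell$, and is the last round with conditional probability at least $s-\varepsilon$.*

*Then the final value $k_*\le\infty$ of the counter satisfies*
$$\mathbb E\big[e^{\lambda(B(k_*)-B(k_0))};\ \text{all rounds start before }\zeta\ \big|\ \mathcal F_\sigma\big]\le1/\varepsilon .$$

*Proof.* Let $\beta_\varepsilon=\inf_{0<u\le\varepsilon}\phi(u)/u$ and $s_\varepsilon=1-e^{\lambda\varepsilon}(1-s+2\varepsilon)$. Choose $\varepsilon<1$ with $\beta_\varepsilon s_\varepsilon\ge\lambda$.

At the start $n<\zeta$ of a round, condition 1 gives
$$U_n(i)\ge\sum_{j\le\min(r_n(i),KN)}g(A(j)+k+1).$$
The right side is at most $G(k)\le\varepsilon$. Averaging over $i$, we obtain $p_n\ge\beta_\varepsilon b$, where $b=B(k+1)-B(k)\le G(k)$.

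Let $W=\varepsilon^{-1}e^{\lambda B(k)}$ while the rounds continue, and $W=e^{\lambda B(k_*)}$ after the last one. Put $W=0$ as soon as a round would start at or after $\zeta$. One round multiplies the conditional mean of $W$ by at most
$$(1-p_n)e^{\lambda b}+p_ne^{\lambda\varepsilon}(1-s+2\varepsilon)\le e^{\lambda b}(1-p_ns_\varepsilon)\le1 .$$
Fatou's lemma concludes the proof. ∎

## 5. Extinction Time

We use the following standard criterion. Let $f_N:\{0,1,\dots\}\to[0,1]$ be nonincreasing, with $f_N(1)\to1$ and $\lim_lf_N(l)<1/e$, and suppose
$$\sup_{l,l'}|f_N(l+l')-f_N(l)f_N(l')|\to0. \tag{5.1}$$
If $T_N=\min\{l:f_N(l)\le1/e\}$, then $f_N(\lfloor xT_N\rfloor)\to e^{-x}$ for all $x>0$. Indeed, the jumps of $f_N$ vanish uniformly, so $f_N(T_N)\to1/e$. Then (5.1) gives the limit for rational $x$, and monotonicity gives the rest.

**Theorem 5.1.** *Assume (Sat). There is a sequence $T_N$ with the following properties.*

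(a) *$\mathbb P(\Sigma>xT_N)\to se^{-x}$ for every $x>0$.*

(b) *For every $\varepsilon>0$ there is $C$ such that*
$$C^{-1}N^me^{(\beta s-\varepsilon)M_N}\le T_N\le CN^me^{(\beta s+\varepsilon)M_N}.$$

(c) *Let $\nu_N=\sum_{k\le N}kg(k)$. If*
$$NG(\lfloor Ne^{\varepsilon\nu_N}\rfloor)\to0\quad\text{for every }\varepsilon>0, \tag{5.2}$$
*then $\mathbb P(\tau>xT_N)\to se^{-x}$ for every $x>0$.*

(d) *If $g(k)\sim\kappa/(k\log^{1+b}k)$ with $0<b\le1$, then for every $y>0$,*
$$\mathbb P(\log\tau>yN^{1/b})\to s\Big(1-\exp\Big\{-\frac{\beta\kappa}{b\,y^b}\Big\}\Big).$$

Condition (5.2) holds if $\sum kg(k)<\infty$, if $g(k)\sim\kappa k^{-1-a}$ with $a>0$, and for the logarithmic tails in (d) when $b>1$. Within that last family, $b=1$ is therefore the exact point where the exponential law for $\tau$ breaks down.

*Proof.* **Step 1: the law of $\Sigma$.** If the $k$-th spike is not regular, then either it precedes the first regular time, or for some $r\ge1$ an excursion with $S\ge r$ starts at spike $k-r$. By Lemma 4.1 this has probability at most $Ce^{-ck}+C/N$.

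Let $f_N(l)$ be the probability of at least $l$ further spikes from a fixed regular state with $\bar r\le2N$. Lemmas 3.1(b) and 4.2 give
$$\mathbb P(\Sigma\ge k+l)=\mathbb P(\Sigma\ge k)f_N(l)+o(1),$$
uniformly in $k\ge k_N$ and $l\ge0$. Since $\mathbb P(\Sigma\ge k_N)\to s>0$ and $\Sigma<\infty$, this implies (5.1) and $\lim_lf_N(l)=o(1)$. Also $f_N(l)\ge1-lR/N$, so the criterion applies and $T_N\ge cN\gg k_N$. This proves (a).

**Step 2: the upper bound.** Let $\mathcal H$ be the number of regular times and let $\lambda>\beta s$. Lemma 4.1 gives $\mathbb E\Sigma\le C+(1+C/N)\mathbb E\mathcal H$. At most one regular time is the last. So Lemma 4.3, Lemma 3.1(a) and Jensen's inequality yield
$$1\ge cN^{-m}\,\mathbb E\mathcal H\,\exp\{-\lambda M_N\,\mathbb E\Sigma/\mathbb E\mathcal H\}.$$
Either $\mathbb E\mathcal H\le N$ or $\mathbb E\Sigma/\mathbb E\mathcal H\le1+C/N$. In both cases $\mathbb E\Sigma\le CN^me^{\lambda M_N}$. By (a), $T_N\le C\,\mathbb E\Sigma$.

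**Step 3: the lower bound.** Let $0<\lambda<\beta s$. We measure the effect of past failures by
$$\Delta_n=\sum_jv(j)\big[G(j-1)-G(A_n(j))\big],\qquad d_n=\sum_jv(j)\big[g(j)-g(A_n(j)+1)\big].$$
All terms are nonnegative and $\Delta_n\le M'$. Since $v(j+1)\le\rho v(j)$, a spike at step $n+1$ gives $\Delta_{n+1}\le\rho(\Delta_n-d_n)$.

Consider a cycle starting at $n<\zeta$, and define $B$ with $A(j)=A_n(j)$. Then $B(\infty)=M'-\Delta_n$. By (3.1), a finite cycle increases $\Delta$ by at most $B(F)$.

Take $\varepsilon$ from Lemma 4.4. By Lemma 2.1 there is $\ell$ such that any spike leads to a regular time within $\ell$ steps with probability at least $s-\varepsilon$. Choose $k_0\ge m$ with $\ell G(k_0)\le\varepsilon$. Apply Lemma 4.4 from the $k_0$-th failure of the cycle, with the number of failures as counter. A round starting with a spike lasts $\ell$ more steps, or until the cycle ends. Since $B(k_0)\le k_0\gamma$, we obtain, conditionally on the history up to any of the first $m$ failures,
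$$\mathbb E\big[e^{\lambda B(F)};\ \zeta\text{ does not occur in the cycle}\big]\le C. \tag{5.3}$$

Let $V_k$ be the value of $e^{\lambda\Delta}$ at the $k$-th regular time if this time exists and precedes $\zeta$, and let $V_k=0$ otherwise. Write $\Delta^{(k)},d^{(k)}$ for the values at that time. By Lemma 4.1 and (5.3), the conditional mean of $V_{k+1}$ is at most
$$V_k\Big(e^{-\lambda(\Delta^{(k)}/N+\rho d^{(k)})}+\frac CN\Big)\le V_k\Big(1-cd^{(k)}+\frac{C-c\Delta^{(k)}}N\Big).$$
For each $Q\ge1$ there is $C_Q$ with $e^{\lambda\Delta}(C-c\Delta)\le-Qe^{\lambda\Delta}+C_Q$ for all $\Delta\ge0$. Summing over $k$ gives
$$\sum_{k\le t}\mathbb E\Big[V_k\Big(\frac QN+cd^{(k)}\Big)\Big]\le e^{\lambda M'}+\frac{C_Q\,t}N. \tag{5.4}$$

An infinite cycle has $F=\infty$. By (5.3), the conditional probability that cycle $k$ is infinite and $\zeta=\infty$ is at most
$$Ce^{-\lambda M'}V_k\,P(F\ge m), \tag{5.5}$$
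where $P$ is the law of the cycle given its past. Outside the borderline case, $P(F\ge m)\le CN^{-m}$.

In the borderline case $m\ge2$ and $G(m-1)=1$. Let $n'$ be a time in the cycle at which exactly $m-1$ failures have occurred. Then $U_{n'}(i)\ge\sum_{j\le r_{n'}(i)}g(A_n(j)+m)$, and this sum is at most one. Since $\phi$ is Lipschitz,
$$1-p_{n'}\le C\sum_j\min(1,j/N)g(j)+C\Big(1-\sum_jg(A_n(j)+m)\Big).$$
The last bracket is the sum of $g(f+m)$ over the integers $f\ge0$ that are not among the ages $A_n(j)$. It is at most the corresponding sum of $g(f+1)$, hence at most $8d_n+G(N)$. With (2.1) and Lemma 4.1, this gives $P(F\ge m)\le CN^{1-m}(d_n+M_N/N)$.

In both cases, (5.4), (5.5) and Lemma 3.1(c) show that
$$\mathbb P(1\le\mathcal H\le t)\le C/Q+o(1)+C_Q\,t\,M_NN^{-m}e^{-\lambda M'}.$$
Given the $\varepsilon$ in (b), choose $\lambda,\delta,K$ with $\lambda M'\ge(\beta s-\varepsilon/2)M_N$. Take $Q$ large and $t=cN^me^{(\beta s-\varepsilon)M_N}$ with $c$ small. The right side is then at most $s/4+o(1)$. Since $\mathbb P(\mathcal H\ge1)\ge s-o(1)$, we get $\mathbb P(\Sigma>t)\ge3s/4-o(1)$. By (a), $T_N\ge t$. This proves (b).

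**Step 4: from spikes to time.** We show that the number of failures before $\tau$ is $o(T_N)$ in probability. Suppose $NG(\ell_N)\to0$ and $\ell_N=o(T_N)$. By Lemmas 3.1(d) and 4.1(b), those preceding the first regular time are negligible. Whp each cycle contributes at most $\min(F,\ell_NS)$. By (a) it suffices to sum this quantity over the first $xT_N$ cycles, for fixed $x$.

If $\sum G(k)<\infty$, then $kG(k)\to0$ and we can take $\ell_N=o(N)$. By (4.2), each cycle contributes $o(1)$ in mean.

Otherwise $\nu_N\to\infty$. Take $\ell_N=\lfloor Ne^{\varepsilon\nu_N}\rfloor$. Since $\nu_N\le4M_N$, this is $o(T_N)$ for small $\varepsilon$. Use Step 3 with $\lambda=\beta s/2$. For a cycle starting at $n$,
$$B(l)\ge\sum_jv(j)\big[G(j-1)-G(j-1+l)\big]-\Delta_n\ge\tfrac18\nu_{\min(l,N)}-\Delta_n .$$
Condition on the first failure of cycle $k$. By (5.3), the event that $F\ge l$ and $\zeta$ does not occur in the cycle has probability at most $CV_ke^{-\lambda\nu_{\min(l,N)}/8}$. The event $\ell_NS\ge l$ has probability at most $Ce^{-cl/\ell_N}$. Take the geometric mean of these bounds and sum over $l$. On $\{\zeta=\infty\}$, the conditional mean contribution of the cycle is at most
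$$\frac{CV_k}N\Big(\sum_{l\le N}e^{-\lambda\nu_l/16}+\ell_Ne^{-\lambda\nu_N/16}\Big)=o(1)\,V_k ,$$
provided $\varepsilon<\lambda/16$. By (5.4) and (b), $\sum_{k\le xT_N}\mathbb EV_k=O(T_N)$. This proves (c).

**Step 5: logarithmic tails.** Here $G(k)\sim(\kappa/b)\log^{-b}k$. Put $\ell=\lceil\exp(yN^{1/b})\rceil$ and $x=\beta\kappa/(by^b)$, so that $\beta NG(\ell)\to x$. Let $\sigma$ be the first time after $0$ that completes $\ell$ consecutive failures. Let $\Sigma'$ be the number of spikes before it.

At time $\sigma$ all finite ages lie in $[\ell,\ell\Sigma']$. Whp $\log\Sigma'=o(N)=o(\log\ell)$, and so $\Lambda_\sigma=(1+o(1))\bar r_\sigma G(\ell)$. All potentials are at most $G(\ell)$. The conditional probability of no further spike is therefore
$$\exp\{-(x+o(1))\,\bar r_\sigma/N\}.$$

On $\{\Sigma'<k_N\}$ this tends to one, so $\mathbb P(\Sigma'\ge k_N)\to s$. By Lemma 3.1(b) it is whp bounded below. Since $T_N\gg N^2$, this gives
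$$\mathbb P(k_N\le\Sigma'<N^2)\le C\,\mathbb P(k_N\le\Sigma<N^2)+o(1)\to0 .$$
On $\{\Sigma'\ge N^2\}$, Lemma 3.1(b,c) with arbitrary $\delta,K$ gives $\bar r_\sigma/N\to1$ in probability. Hence $\mathbb P(\tau>\sigma)\to s(1-e^{-x})$.

If $\tau>\sigma$, then $\tau>\ell$. Otherwise $\tau\le\ell\Sigma'=\exp\{(y+o(1))N^{1/b}\}$ whp. The limit is continuous in $y$, and (d) follows. ∎

For $g(k)\sim\kappa k^{-1-a}$, the quantity $M_N$ is bounded if $a>1$, asymptotic to $\kappa\log N$ if $a=1$, and asymptotic to $\kappa a^{-1}\Gamma(1-a)N^{1-a}$ if $a<1$. This gives the table in the introduction. We can also list all the scales that occur for the firing function of [4].

**Corollary 5.1.** *Let $\phi(u)=\min(u,1)$, and let $g$ range over the leak functions with $\gamma>1$.*

(a) *For every real $\alpha>1$ there is $g$ satisfying (5.2) with $T_N=N^{\alpha+o(1)}$.*

(b) *Up to constant factors, the possible orders of $\log T_N$ are exactly the increasing concave functions $f$ with $f(0)=0$, $\log N=O(f(N))$ and $f(N)=o(N)$.*

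*Proof.* Given a positive, nonincreasing, summable sequence $h$, put $g(1)=1$ and $g(k)=\min(h(k),\varepsilon)$ for $k\ge2$. Choose $\varepsilon$ so small that $G(1)<1$. Then $m=s=1$ and $\log T_N\sim\log N+M_N$. The choice $h(k)=(\alpha-1)k^{-2}$ proves (a).

Given $f$ as in (b), write $f(N)=\sum_rq_r\min(N,r)$ with $q_r=2f(r)-f(r-1)-f(r+1)\ge0$. For $h(k)=\sum_{r\ge k}q_r/r$, the sum $\sum_kh(k)\min(k,N)$ lies between $f(N)/2$ and $f(N)$. By (2.1), $\log T_N\asymp f(N)$.

Conversely, $\log T_N$ always has the order of $\log(1+N)+\sum_kg(k)\min(k,N)$, which is a function of the stated kind. ∎

**Remark 5.1.** If $\sum G(k)=\infty$, then $\mathbb E\tau=\infty$ for every $N\ge2$, because $\mathbb P(k<t_2<\infty)\ge c_NG(k)$. The extinction time must then be normalized by $T_N$ and not by its mean.

## 6. Extinction Time without saturation

Assume (Non) from now on. Then $m=0$ and $M_N\sim\kappa a^{-1}\Gamma(1-a)N^{1-a}$. Long runs of spikes are now unlikely, and we replace them by windows with the correct density of spikes. We first show that survival alone forces such a density. Let $\mathcal N(t)=\sum_{0\le n<t}Y_n^\infty$.

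**Lemma 6.1.** *Suppose $s>0$.*

(a) *There is $\theta\in(0,1)$ such that $\liminf\mathcal N(t)/t=\theta$ almost surely on survival.*

(b) *Let $0<\vartheta<\theta$, and call a window of $T$ steps dense if it has at least $\vartheta T$ spikes. For large $T$, a dense window is followed by another with conditional probability at least $1-e^{-cT^{1-a}}$. This holds for the infinite chain, and for the finite system if $T^2\le sN/4$.*

(c) *On survival, $\mathcal N(t)/t\to\theta$ in probability.*

*Proof.* **A covering argument.** Fix $\vartheta\in(0,1]$ and a slack $h\ge0$. Call a spike at time $\sigma$ *$(T,\vartheta)$-good* if $[\sigma,\sigma+t)$ contains at least $\vartheta(t-h)$ spikes for every $t\le T$. Let $q=q(T,\vartheta)$ be the probability that the initial spike of the infinite chain is good. Every later spike is good with conditional probability at least $q$.

Consider a window of length $T$ in which the firing probability stays above $\eta$. Scan it from the left in successive attempts. An attempt that starts with a failure ends at once. An attempt that starts with a spike ends when the inequality above is first violated. Let $X$ count $1$ for each ended attempt of the first kind and $h+1$ for each of the second.

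The first $t$ steps of the window contain at least $\vartheta(t-h-X)$ spikes. Each attempt covers the rest of the window with conditional probability at least $q\eta$, and at least $q$ if it starts with a spike. Hence
$$EX\le\frac{\eta^{-1}+h}{q},\qquad P\big(X\ge k(h+1)\big)\le(1-q\eta)^k. \tag{6.1}$$

**A finite-size criterion.** Put $\omega=T^{a-1}/\vartheta+h/T$ and suppose $\omega\le1/2$. If the initial spike is $(T,\vartheta)$-good, (3.2) allows $\eta=c\vartheta T^{-a}$ in the window $[T,2T)$. For $T<t\le2T$ we then have
$$\mathcal N(t)\ge\vartheta(t-h)\big(1-2(h+X)/T\big).$$
By (6.1) and Markov's inequality,
$$q\big(2T,(1-\sqrt\omega)\vartheta\big)\ge q(T,\vartheta)-C\sqrt\omega .$$
The new value of $\omega$ is at most $2^{a-1}\omega/(1-\sqrt\omega)$. If $\omega$ is small enough, it decreases geometrically under iteration, and
$$q\big(\infty,(1-C\sqrt\omega)\vartheta\big)\ge q(T,\vartheta)-C\sqrt\omega. \tag{6.2}$$
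The constant does not depend on $T$, $\vartheta$ or $h$.

(a) Suppose $\{\liminf\mathcal N(t)/t\ge\vartheta\}$ has positive probability. Its conditional probability is then bounded below at every spike, so by Lévy's zero–one law it holds almost surely on survival. The lower limit is thus a constant $\theta\le\phi(\gamma)<1$ on survival.

Put $\Lambda_n^\infty=\sum_{t\le n}Y_t^\infty G(n-t)$. The conditional probability of extinction at time $n$ is at least $e^{-C\Lambda_n^\infty}$, so $\Lambda_n^\infty\to\infty$ on survival. Since $\sum_{n<t}\Lambda_n^\infty\le C\mathcal N(t)t^{1-a}$, we get $\mathcal N(t)/t^a\to\infty$ on survival.

Take $h=0$ and $\vartheta=LT^{a-1}$. For every $L$, the last limit shows that $\liminf_Tq(T,\vartheta)\ge s$, while $\omega=1/L$. For large $L$, (6.2) gives $\theta>0$.

(b) Choose $\vartheta'\in(\vartheta,\theta)$. By (a) there is a slack $h$ with $q(\infty,\vartheta')\ge s/2$. In the finite system, Lemma 2.1 makes every spike $(T,\vartheta')$-good with probability at least $s/4$. After a dense window we can take $\eta=cT^{-a}$. The next window is dense unless $X\ge cT$, and (6.1) gives the claim.

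(c) Suppose that $\mathcal N(T)\ge(\theta+2\varepsilon)T$ has probability at least $2\varepsilon$ for arbitrarily large $T$, with $\varepsilon>0$ small. Take such a $T$, and put $\vartheta=\theta-\varepsilon^2/4$.

After a dense window, with probability tending to one as $T\to\infty$, the next window is dense and has a spike in its first $\varepsilon T$ steps. Restarting from that spike, it has density at least $\theta+\varepsilon$ with probability at least $\varepsilon$. Its conditional mean density is therefore at least $\theta'=\theta+\varepsilon^2/2$.

For fixed $Q$, the first $Q$ windows are all dense with probability at least $s-o(1)$, by (a) and (b). By Doob's inequality, the martingale of their centred densities stays within $Q^{2/3}$ of zero outside probability $Q^{-1/3}$. For large $Q$ and then large $T$, we obtain $q(QT,\theta')\ge s/2$ with slack $h=CQ^{2/3}T$. Here $\omega\le CQ^{-1/3}+o(1)$. So (6.2) makes the lower density exceed $\theta$ with positive probability, contradicting (a). ∎

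**Remark 6.1.** The phase $s>0$ is not empty. Let $\phi<1$ everywhere and replace $g$ by $wg$. The constant in (6.2) is uniform in $w\ge1$. As $w\to\infty$, the first $T$ steps become independent with spike probability $\sup\phi$. For $h=0$ and $\vartheta=\frac12\sup\phi$, the limit of $q(T,\vartheta)$ is bounded below uniformly in $T$. Taking $T$ and then $w$ large, (6.2) gives $s>0$.

**Theorem 6.1.** *Assume (Non). If $s=0$, then $\tau$ is tight as $N\to\infty$. If $s>0$, there is a sequence $T_N$ such that $\mathbb P(\tau>xT_N)\to se^{-x}$ for every $x>0$, and*
$$\log T_N\sim\beta s\,\theta^a\,\frac{\kappa\,\Gamma(1-a)}a\,N^{1-a}.$$

*Proof.* The first claim follows from $Y\le Y^\infty$. Let $s>0$ and fix $0<\vartheta<\theta$. We use windows of length $D=\lceil(\log N)^{2/(1-a)}\rceil$. By Lemmas 2.1 and 6.1, whatever the past,
$$\text{a spike starts }N^3\text{ consecutive dense windows with probability at least }s-o(1). \tag{6.3}$$
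By Lemma 3.1(d), whp successive spikes are at most $\ell_N=\lceil N^{2/a}\rceil$ steps apart.

**Step 1: extinction is rare.** Put $A(j)=\lceil j/\vartheta\rceil$. Call a time $n$ *charged* if $A_n(j)\le A(j)+D$ for all $j\le KN$. The end of $J=\lceil KN/(\vartheta D)\rceil$ consecutive dense windows is charged.

For $k\ge D$, a dense window preserves the inequalities $A_n(j)\le A(j)+k$. Indeed, its $r\ge\vartheta D$ spikes have ages below $D$, and $A(j-r)+D\le A(j)$ for $j>r$. By (3.1), any other window increases the required $k$ by at most $D$.

Let $n$ be charged and $k_0=\lceil\sqrt N\rceil$. Apply Lemma 4.4 from time $n+k_0-D$, with $\ell=D$; note that $DG(k_0)\to0$. A round starting with a spike raises the counter by $D$. It ends with its first non-dense window, or after $J$ dense windows, in which case it is the last round. Condition 3 follows from (6.3).

If $n$ is the last charged time, then $k_*=\infty$. So for $\lambda<\beta s$,
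$$\mathbb P(n\text{ is the last charged time},\ \zeta=\infty)\le C\exp\Big\{-\lambda\sum_jv(j)G(A(j)+k_0)\Big\}=:\varpi_N .$$
By regular variation, $\log\varpi_N\sim-\lambda\vartheta^aM'$.

By (6.3), every spike leads to a charged time within $CN$ steps with probability at least $s/2$. Since $\mathbb E\Sigma=e^{o(N)}$, whp every stretch of $N^3$ consecutive spikes contains a charged time. On $\{\Sigma\ge N^3\}$, the last charged time is thus whp within $N^C$ of $\tau$. Moreover (6.3) and $Y\le Y^\infty$ show that $\{\Sigma\ge N^3\}$ and the larger event $\{\tau\ge N\}$ both have probability tending to $s$. Uniformly over intervals $I\subset[N,\infty)$, we conclude that
$$\mathbb P(\tau\in I)\le|I|\,\varpi_N+o(1). \tag{6.4}$$

**Step 2: forgetting the past is cheaper than extinction.** Put $t=D\lceil N^{1+a/2}\rceil$ and $t'=N^{1+a/4}$. Consider trajectories on $[0,t)$ started from a single spike, recording which component fires at each step. Let $\mathcal E$ be the set of those for which:

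- all windows $[jD,(j+1)D)\subset[0,t)$ are dense;
- there are at most $(2\theta-\vartheta)t$ spikes;
- $\zeta\ge t$, and $\bar r_n\le(1+\delta)N$ for all $n<t$;
- every component fires before time $t'$.

Then $\mathbb P(\mathcal E)\ge s-o(1)$. For the first three conditions use (6.3), Lemma 6.1(c) with $Y\le Y^\infty$, and Lemma 3.1. For the fourth, dense windows keep $A_n(1)<2D$. While this holds, a component that has not yet fired does so at each step with probability at least $cg(2D)/N$.

Let $P_x$ be the law from any state $x$ whose last step is a spike, labelled so that the same component fires at time $0$. Along a given trajectory, the potentials under $P_x$ and $\mathbb P$ differ only for components that have not yet fired, and by at most $G(n)$. These potentials are at least $g(2D)$ while $A_n(1)<2D$. A failure always has probability at least $1-\phi(\gamma)$. Summing over the outcomes $o$ of step $n+1$, the conditional probabilities therefore satisfy
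$$\sum_o\frac{\mathbb P(o)^2}{P_x(o)}=1+\sum_o\frac{(\mathbb P(o)-P_x(o))^2}{P_x(o)}\le1+\frac{CG(n)^2}{g(2D)}.$$

Choose $\alpha$ with $(1+a/2)\max(1-2a,0)<\alpha<1-a$. Then $\sum_{n<t}G(n)^2/g(2D)=o(N^\alpha)$. So the ratio of the $\mathbb P$- and $P_x$-probabilities of the trajectory, restricted to $\mathcal E$, has $\mathbb P$-mean at most $e^{o(N^\alpha)}$. By Markov's inequality there is $\mathcal E_x\subset\mathcal E$ such that, uniformly in $x$,
$$\mathbb P(\mathcal E\setminus\mathcal E_x)=o(1),\qquad P_x\ge e^{-N^\alpha}\,\mathbb P\ \text{ on }\mathcal E_x. \tag{6.5}$$

**Step 3: the exponential law.** Take two copies, each just after a spike. By (6.5), after relabelling they can be made to follow the same trajectory in $\mathcal E$ with probability at least $(s/2)e^{-N^\alpha}$. All components have then been reset, and the copies can be kept equal forever. If the attempt fails, wait for the next spike of each copy, on its own clock, and try again. The probability that $\lceil e^{2N^\alpha}\rceil$ attempts are made and all fail tends to zero. When gaps are at most $\ell_N$, these attempts take at most $h_N=\lceil e^{3N^\alpha}\rceil$ steps.

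Let $k\ge N$. Run two independent copies of $\mathbb P$ up to their first spikes at or after times $k$ and $N$ respectively. If both spikes exist, couple the copies as above. Since $h_N\varpi_N\to0$, (6.4) shows that whp neither dies during the attempts. So on $\{\tau\ge k,\ \tau'\ge N\}$ we have $|(\tau-k)-(\tau'-N)|\le h_N$ whp. Using (6.4) again,
$$\mathbb P(\tau\ge k+l)\,\mathbb P(\tau\ge N)=\mathbb P(\tau\ge k)\,\mathbb P(\tau\ge N+l)+o(1),$$
uniformly in $k\ge N$ and $l\ge0$.

Thus $f_N(l)=\mathbb P(\tau\ge N+l\mid\tau\ge N)$ satisfies (5.1), and $f_N(h_N)\to1$. The criterion of Section 5 gives the limit law. By (6.4), $T_N\ge c/\varpi_N$. Letting $\lambda\uparrow\beta s$, $\vartheta\uparrow\theta$, $\delta\downarrow0$ and $K\to\infty$, we get $\liminf\log T_N/M_N\ge\beta s\theta^a$.

**Step 4: the upper bound.** Fix $\varepsilon>0$. On $\mathcal E$ and for $t'\le n<t$, the differences $\pi_n(j)-v(j)$ lie in $[0,1]$ and sum to at most $(2\delta+e^{-K})N+1$. For small $\delta$ and large $K$, regular variation gives
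$$\Lambda_n\le\sum_j\rho^jG(A_n(j))+\varepsilon M_N .$$
On $\mathcal E$, a spike of age $k$ has rank $j\ge\vartheta(k-2D)$. Summing spike by spike,
$$\frac1t\sum_{n<t}\sum_j\rho^jG(A_n(j))\le(2\theta-\vartheta)\sum_{k\ge0}\rho^{\vartheta(k-2D)}G(k)\sim(2\theta-\vartheta)\vartheta^{a-1}M_N .$$
Take $\vartheta$ close to $\theta$. Since $t'=o(t)$, some $n\in[t',t)$ has $\Lambda_n\le(\theta^a+2\varepsilon)M_N$ and $A_n(1)<2D$. This charge does not depend on the history before time $0$, because all components have been reset.

Let $\lambda>\beta s$ and take $R'$ from Lemma 4.3. Call a time *marked* if it completes a run of $R'$ spikes and its charge is at most $(\theta^a+3\varepsilon)M_N$. When $A_n(1)<2D$, the next $R'$ steps are all spikes with probability at least $cg(2D)$, and they add at most $R'\gamma$ to the charge. With (6.5), every spike is therefore followed within $t+R'$ steps by a marked time with probability $e^{-o(M_N)}$.

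By Lemma 4.3, the expected number of marked times is at most $Ce^{\lambda(\theta^a+3\varepsilon)M_N}$. Each one is counted for at most $t+R'+1$ spikes, so
$$\log\mathbb E\Sigma\le\big(\lambda(\theta^a+3\varepsilon)+o(1)\big)M_N .$$
Finally $\tau\le\ell_N\Sigma$ whp. Letting $\lambda\downarrow\beta s$ and $\varepsilon\downarrow0$ gives $\limsup\log T_N/M_N\le\beta s\theta^a$. ∎

**Remark 6.2.** When $M_N$ is unbounded, both theorems determine $\log T_N$ to leading order and do not give a prefactor. The marginal tail $a=1$ without saturation is not treated here.
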